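# The attainable orders of a Steffensen type method and the equations it solves in one step

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal fourth-order Steffensen type scheme of Cordero and Torregrosa exceeds its nominal order on some functions. We determine all the orders that it can have at a simple zero $x^*$ of an analytic function $f$, in terms of $f'(x^*)$ and of the orders $r$ and $s$ of Newton's and Halley's methods at that zero. The scheme is exact, that is, it reaches $x^*$ in one step from every nearby point, if and only if $f$ is a Möbius function. Otherwise its order is at most $s^2+s-1$, and this bound is attained for every even $s\ge4$. The scheme is the case $d=3$ of a family of rational interpolation methods with $d$ evaluations and order $2^{d-1}$. It is the last member that is exact only on the functions it interpolates: every member with $d\ge4$ is exact on a real analytic function that is not rational. For $d=4$ this real function is unique up to translation and rescaling.

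*Key words:* Nonlinear equations, Steffensen's method, Convergence order, Rational interpolation, Superconvergence, Parabolic fixed point

## 1 Introduction

An iterative method for a nonlinear equation $f(x)=0$ is usually rated by the order that it guarantees for all functions, although it may converge much faster on a particular one. We study this effect at a simple zero $x^*$ of an analytic function $f$, and write $c_n=f^{(n)}(x^*)/(n!f'(x^*))$. A method is called *exact* on $f$ if one step leads to $x^*$ from every sufficiently close point.

For the classical one-point methods the situation is simple. Newton's method

$$x_{k+1}=x_k-\frac{f(x_k)}{f'(x_k)}$$

has order $r$, the least index $n\ge2$ with $c_n\ne0$ (see [1]). It is exact only on linear functions. Halley's method replaces $f$ by an osculating Möbius function (see [2]). Its order $s\ge3$ is the order of vanishing of $f-M$ at $x^*$, where $M$ is the Möbius function that agrees there with $f$ up to the second derivative. It is exact only on Möbius functions. Note that either $r=2$ or $r=s$.

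Steffensen's method (SM) [3] avoids derivatives by means of an auxiliary point:

$$z_k=x_k+f(x_k),\qquad y_k=x_k-\frac{f(x_k)}{f[x_k,z_k]},\tag{1}$$

where brackets denote divided differences. Cordero and Torregrosa in [4] completed (1) with the step

$$x_{k+1}=y_k-\frac{f(y_k)}{D_k},\qquad D_k=\frac{f(y_k)-bf(z_k)}{y_k-z_k}+\frac{f(y_k)-(1-b)f(x_k)}{y_k-x_k},\tag{2}$$

where $b$ is a parameter. For this scheme (Op4) they obtained the error equation

$$e_{k+1}=\lambda^2c_2(c_2^2-c_3)e_k^4+O(e_k^5),\qquad \lambda=1+f'(x^*),\quad e_k=x_k-x^*.\tag{3}$$

A closely related family had been given by Ren, Wu and Bi in [5]. With three evaluations, these methods reach the bound $2^{d-1}$ on the order that $d$ evaluations can guarantee without memory. That bound was conjectured by Kung and Traub [6], and a proof is given in the recent preprint of Colbrook [7].

The vanishing of error constants such as that of (3) has long been used to accelerate convergence. Traub in [8] and Petković, Ilić and Džunić in [9] drive the factor $\lambda$ to zero by means of memory, and Džunić in [10] treats a second factor in the same way. However, no finite Taylor expansion tells how large the order can become. Exactness of Op4 is a functional equation involving $f(x+f(x))$, and it is not clear in advance that it has only the obvious solutions. To our knowledge, neither question has been studied.

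In this paper we find all the possible orders of Op4 (Theorem 1). Apart from $\lambda=0$, the exceptional values of $\lambda$ are roots of unity, and at these values the order can be quadratic in $s$. For instance, Op4 has order 19 on a function for which Newton's and Halley's methods have order 4. Nevertheless, the order is finite unless $f$ is a Möbius function. We then show that this rigidity is lost when rational interpolation is continued to order eight or more (Theorem 2).

Section 2 introduces the methods and contains the proofs. Section 3 illustrates the exceptional orders on explicit functions, and Section 4 gives the conclusions.

## 2 The methods and analysis of their order

We take $x^*=0$. All functions are analytic near $0$, and they may have complex coefficients unless they are said to be real. We denote by $\operatorname{ord}$ the order of vanishing at $0$, with $\operatorname{ord}0=\infty$. The order of a method is the $\operatorname{ord}$ of the new iterate as a function of the old one. A step is understood to end as soon as one of its points is the root. We put

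$$g(x)=x+f(x),\qquad h(x)=\frac{x}{f(x)}=\sum_{n\ge0}h_nx^n,$$

so that $g'(0)=\lambda\neq1$ and $h_0=1/(\lambda-1)$. The function $f$ is Möbius, possibly linear, exactly when $h=h_0+h_1x$. Otherwise

$$\operatorname{ord}(h-h_0)=r-1,\qquad \operatorname{ord}\eta=s-1,\qquad\text{where }\eta=h-h_0-h_1x .$$

We use the rational interpolation of Jarratt and Nudds [11] and Larkin [12]. Given points $u_1,\dots,u_j$, one fits to $f$ a function $(t-u_{j+1})/Q(t)$ with $\deg Q\le j-2$. This gives

$$u_{j+1}=\frac{(t/f)[u_1,\dots,u_j]}{(1/f)[u_1,\dots,u_j]},\qquad j\ge2.\tag{4}$$

We start from $u_1=x$ and $u_2=z=g(x)$, and denote by $M_d$ the method $x\mapsto u_{d+1}$. It uses $d$ evaluations of $f$.

Let $\Pi_j=u_1\cdots u_j$ and $\psi_j=h[u_1,\dots,u_j]$. Since $1/f(t)=h_0/t+h[0,t]$ and $(1/t)[u_1,\dots,u_j]=(-1)^{j-1}/\Pi_j$, formula (4) becomes

$$u_{j+1}=\frac{\Pi_j\,\psi_j}{(-1)^{j-1}h_0+\Pi_j\,h[0,u_1,\dots,u_j]}.\tag{5}$$

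This defines every $u_j$ as an analytic function of $x$, in agreement with our stopping convention, and

$$\operatorname{ord}u_{j+1}=\operatorname{ord}\Pi_j+\operatorname{ord}\psi_j\ge2^{j-1}.$$

So $M_d$ has optimal order. It is exact on the functions $x/Q(x)$ with $\deg Q\le d-2$, because $\psi_d=0$ for them.

The method $M_2$ is SM, and we write $y=u_3$. Let us check that $M_3$ is Op4. With $S=f[x,z]$ we have $f(x)=S(x-y)$ and $f(z)=S(z-y)$. Hence the denominator in (2) is

$$D=S+f(y)\left(\frac1{y-x}+\frac1{y-z}\right)=S\left(1-\frac{f(y)}{f(x)}-\frac{f(y)}{f(z)}\right).\tag{6}$$

Thus $b$ has no effect. In fact $D=f[x,y]+f[y,z]-f[x,z]$, as in the method of [5] with parameter zero. On the other hand, (4) gives $u_4-y=(1/f)[x,z]/(1/f)[x,z,y]$, where

$$(1/f)[x,z]=\frac{-1}{S(x-y)(z-y)},\qquad (1/f)[x,z,y]=\frac{1/f(y)-1/f(x)-1/f(z)}{(x-y)(z-y)}.$$

Therefore $u_4=y-f(y)/D$. By (5), the order $p$ of Op4 is

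$$p=2+2\operatorname{ord}z+\operatorname{ord}\psi_2+\operatorname{ord}\psi_3.\tag{7}$$

To evaluate (7) we need two lemmas.

**Lemma 1** *Let $j\ge2$.*

*(i) If $h$ is replaced by $h+cx^n+O(x^{n+1})$ with $n\ge j-1$, then $\psi_j$ changes by*

$$c\,\frac{\lambda^{n-j+2}-1}{\lambda-1}\,x^{n-j+1}+O(x^{n-j+2}).$$

*Suppose now that $h$ is not a polynomial of degree at most $j-2$. Let $h_n$ be its first nonzero coefficient with $n\ge j-1$, and put $m=n-j+2$.*

*(ii) We have $\operatorname{ord}\psi_j\ge m-1$, with equality if and only if $\lambda^m\ne1$.*

*(iii) If $\lambda=-1$ and $m$ is even, then $\operatorname{ord}(\psi_j\circ g-\psi_j)=m-2+\operatorname{ord}(g\circ g-x)$.*

**Proof:** Divided differences of an analytic function are analytic and symmetric in their nodes. The divided difference of $t^n$ on $j$ nodes is the sum of all monomials of degree $n-j+1$ in them.

In (i), every node changes by $O(x^n)$. This is clear for $u_1$ and $u_2$. It follows for $u_{i+1}$ by induction from (5), because $\Pi_i=O(x^i)$ and a divided difference on at most $i+1$ nodes lowers the order by at most $i$. As $j\ge2$, this displacement changes $\psi_j$ by $O(x^{n-j+2})$. The stated term is the contribution of $cx^n$, since $u_2=\lambda x+O(x^2)$ and $u_i=O(x^2)$ for $i\ge3$.

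For (ii) and (iii), regard $u_1=x$ and $u_2=z$ as independent variables. Then (5) defines $u_3,u_4,\dots$ as symmetric analytic functions of $(x,z)$, divisible by $xz$. So $\Psi(x,z)=h[u_1,\dots,u_j]$ is symmetric, and

$$\Psi(x,z)=h_n\frac{z^m-x^m}{z-x}+(\text{terms of degree at least }m).$$

Since $\psi_j(x)=\Psi(x,g(x))$, we obtain (ii). In case (iii), put $z=g(x)$ and $\varepsilon=g(z)-x=O(x^2)$. By symmetry,

$$\psi_j(z)-\psi_j(x)=\Psi(x+\varepsilon,z)-\Psi(x,z)=\varepsilon\int_0^1\partial_1\Psi(x+\theta\varepsilon,z)\,d\theta .$$

The integral equals $\frac m2h_nx^{m-2}+O(x^{m-1})$, which proves (iii). $\square$

The second lemma relies on a theorem of Fatou (see [13, §10]). Suppose that a rational map of degree at least two has a fixed point whose multiplier is a primitive $q$th root of unity, $q\ge1$. Then, in a local coordinate, its $q$th iterate minus the identity has order $\nu q+1$ for some integer $\nu\ge1$. Moreover, the orbits of at least $\nu$ critical points converge to the fixed point. We write $G^{\circ q}$ for the $q$th iterate of $G$.

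**Lemma 2** *Let $\lambda$ be a primitive $q$th root of unity with $q\ge3$, and let $h_0=1/(\lambda-1)$. Then $\operatorname{ord}(G^{\circ q}-x)=q+1$ in each of the following cases:*

*(i) $G(x)=x+x/(h_0+h_1x)$ with $h_1\ne0$;*

*(ii) $G(x)=x+w(x)$, where $h_0w+w^2=x$ and $w(0)=0$.*

**Proof:** In (i), $G$ is rational of degree two, so it has two critical points. Infinity is a fixed point of multiplier one, and it attracts at least one of them. Hence $\nu=1$ at the origin.

In (ii), the definition can be rewritten as

$$G(x)-\lambda x=(1-\lambda)(G(x)-x)^2.\tag{8}$$

Since $\lambda^n\ne\lambda$ for $2\le n\le q$, there is a unique polynomial $P(t)=\sum_{n=1}^qa_nt^n$ with $a_1=1$ such that

$$G(P(t))=P(\lambda t)+At^{q+1}+O(t^{q+2})$$

for some constant $A$. Then $P^{-1}\circ G^{\circ q}\circ P=t+q\lambda^{-1}At^{q+1}+O(t^{q+2})$, and we must show that $A\ne0$.

Put $b_n=(\lambda^n-1)a_n$. Substituting $x=P(t)$ in (8) gives

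$$b_n=(1-\lambda)\frac{\lambda^n-1}{\lambda^n-\lambda}\sum_{i=1}^{n-1}b_ib_{n-i}\quad(2\le n\le q),\qquad A=(1-\lambda)\sum_{i=1}^{q}b_ib_{q+1-i}.$$

So $A$ is a rational function of $\lambda$ with rational coefficients. The primitive $q$th roots of unity are conjugate over $\mathbb Q$, so it is enough to consider $\lambda=e^{2\pi \mathrm i/q}$. For this value,

$$\frac{\lambda^n-1}{\lambda^n-\lambda}=e^{-\pi \mathrm i/q}\sigma_n,\qquad \sigma_n=\frac{\sin(n\pi/q)}{\sin((n-1)\pi/q)}.$$

With $\omega=(1-\lambda)e^{-\pi \mathrm i/q}$ we get $b_n=b_1^n\omega^{n-1}\beta_n$, where $\beta_1=1$ and $\beta_n=\sigma_n\sum_{i=1}^{n-1}\beta_i\beta_{n-i}$. Thus $\beta_n>0$ for $n<q$, and $\beta_q=0$. Consequently

$$A=(1-\lambda)b_1^{q+1}\omega^{q-1}\sum_{i=2}^{q-1}\beta_i\beta_{q+1-i}\ne0.\qquad\square$$

For $q=2$ the last sum is empty. This is why $f'(x^*)=-2$ needs a separate argument in the next theorem, and why it gives the highest orders.

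**Theorem 1** *Let $x^*$ be a simple zero of an analytic function $f$ that is not a Möbius function. Let $\lambda=1+f'(x^*)$, and let $r$, $s$ and $p$ be the orders of Newton's method, Halley's method and Op4 at $x^*$.*

*(i) If $\lambda=0$, then $p=3r+s-3$.*

*(ii) If $\lambda\ne0$, $\lambda^{r-1}\ne1$ and $\lambda^{s-2}\ne1$, then $p=r+s-1$.*

*(iii) Otherwise $\lambda$ is a primitive $q$th root of unity, where $q\ge2$ divides exactly one of $r-1$ and $s-2$. Put*

$$L=\begin{cases}r-1,&\text{if }q\mid r-1,\\ q(r-1),&\text{if }q\mid s-2\text{ and }q\ge3,\\ r(r-1),&\text{if }q\mid s-2\text{ and }q=2.\end{cases}$$

*Then $p=r+s-1+\ell$, where*

$$\ell=L,\qquad\text{or else}\qquad 1\le\ell<L\ \text{ and }\ q\nmid\ell.\tag{9}$$

*For any such $\lambda$, $r$ and $s$, every $\ell$ allowed by (9) occurs for some polynomial $f$, which can be taken real if $\lambda=-1$.*

**Proof:** By Lemma 1(ii), $\operatorname{ord}\psi_2\ge r-2$, with equality if and only if $\lambda^{r-1}\ne1$. Likewise $\operatorname{ord}\psi_3\ge s-3$, with equality if and only if $\lambda^{s-2}\ne1$. Also $\operatorname{ord}z=r$ if $\lambda=0$, and $\operatorname{ord}z=1$ otherwise. So (i) and (ii) follow from (7).

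If $\lambda^{r-1}=1$, then $r\ne2$, so $r=s$ and $\lambda^{s-2}\ne1$. Hence in (iii) exactly one of $\operatorname{ord}\psi_2$ and $\operatorname{ord}\psi_3$ exceeds its lower bound. The excess is $\ell$, and for the moment we only know that $1\le\ell\le\infty$.

*Step 1: the first two values of $L$.* We shall write $g(x)=\Gamma_{\Phi(x)}(x)$. Here $\Gamma_C(x)$ is analytic in $(x,C)$ with $\Gamma_C(0)=0$, and $\Phi$ has a positive order $m$ divisible by $q$. The property that we need is

$$\operatorname{ord}\left(\Gamma_C^{\circ q}(x)\big|_{C=\Phi(x)}-x\right)=L+1.\tag{10}$$

If $q\mid r-1$, we take $\Phi=h-h_0$, $m=r-1$ and $\Gamma_C(x)=x+x/(h_0+C)$. The function $(1+1/(h_0+C))^q-1$ has a simple zero at $C=0$, so (10) holds. In this case

$$\psi_2=\frac{\Phi(z)-\Phi(x)}{f(x)}.\tag{11}$$

If $q\mid s-2$ and $q\ge3$, we take $\Phi=\eta/f$ and $m=s-2$. Then $x=(h_0+h_1x)f+\Phi f^2$, so we define $\Gamma_C(x)=x+w$, where $w$ is the small solution of

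$$x=(h_0+h_1x)w+Cw^2 .$$

There are two possibilities.

- If $r=2$, then $\Gamma_0$ is the map of Lemma 2(i), and $\Gamma_C^{\circ q}-\Gamma_0^{\circ q}=O(Cx^2)$. Since $m\ge q$, the order in (10) is $q+1=L+1$.
- If $r=s$, then $h_1=0$ and $\Gamma_C(x)=G(Cx)/C$, with $G$ as in Lemma 2(ii). So $\Gamma_C^{\circ q}(x)-x$ is $C^qx^{q+1}$ times a nonvanishing function. The order in (10) is $qm+q+1=L+1$.

Moreover, $\psi_3=(\eta[z,y]-\eta[x,y])/f(x)$. Using $x-y=f(x)/S$ and $z-y=f(z)/S$, we get

$$\psi_3=\frac{S}{f(x)}\bigl(\Phi(z)-\Phi(x)-R\bigr),\qquad R=\eta(y)\left(\frac1{f(z)}-\frac1{f(x)}\right).\tag{12}$$

Here $\operatorname{ord}y=r$ and $q<s-1$, so that

$$\operatorname{ord}R\ge r(s-1)-1=m+(r-1)(s-1)>m+L.$$

In view of (11) and (12), it suffices in both cases to prove that $\Delta=\Phi\circ g-\Phi$ has order $m+\ell$ with $\ell$ as in (9). We know that $\operatorname{ord}\Delta>m$, because $\lambda^m=1$. Let $n=\min(L,\operatorname{ord}\Delta-m)$, and write $\Delta=\delta x^{m+n}+O(x^{m+n+1})$. Put $\xi_i=g^{\circ i}(x)$. Summing $\Delta(\xi_i)$ for $0\le i<q$, we obtain

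$$\Phi(\xi_q)-\Phi(x)=\delta\left(\sum_{i=0}^{q-1}\lambda^{in}\right)x^{m+n}+O(x^{m+n+1}).\tag{13}$$

On the other hand, $\Phi(\xi_i)=\Phi(x)+O(x^{m+n})$ for $i\le q$, and therefore

$$\xi_q=\Gamma_C^{\circ q}(x)\big|_{C=\Phi(x)}+O(x^{m+n}).$$

Since $\xi_q=x+O(x^2)$, the divided difference $\Phi[x,\xi_q]$ has order $m-1\ge1$. So (10) gives, for some $K\ne0$,

$$\Phi(\xi_q)-\Phi(x)=Kx^{m+L}+O(x^{m+n+1}).\tag{14}$$

We compare (13) and (14). If $n<L$, then $\delta\neq0$ by the definition of $n$. The sum in (13) must then vanish, which means that $q\nmid n$. If $n=L$, then $K\ne0$ forces $\delta\ne0$. In either case $\operatorname{ord}\Delta=m+n$, and $\ell=n$ satisfies (9).

*Step 2: the third value of $L$.* Now $\lambda=-1$, $s$ is even, $\operatorname{ord}y=r$ and $\operatorname{ord}\psi_3=s-3+\ell$. Let

$$\varepsilon=g(g(x))-x=f(x)+f(z),\qquad \mu=\operatorname{ord}\varepsilon-1 .$$

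By Lemma 1(iii), $\operatorname{ord}(\psi_3\circ g-\psi_3)=s-3+\mu$. Thus $\mu\ge\ell$, and for finite $\ell$ equality holds if and only if $\ell$ is even.

From (6) and $S=-2+\varepsilon/f(x)$ we get

$$D+2=\frac{\varepsilon}{f(x)}\left(1-\frac{Sf(y)}{f(z)}\right),\qquad u_4=\frac yD\left[(D+2)-\left(\frac{f(y)}y+2\right)\right].\tag{15}$$

The two terms in the square bracket have orders $\mu$ and $r(r-1)=L$. The bracket itself has order $p-r=s-1+\ell$.

If $\mu\ne L$, it follows that $s-1+\ell=\min(\mu,L)$. Then $\ell<L$ and $\ell<\mu$, so $\ell$ is odd. If $\mu=L$, then $\ell\le L$, with equality if and only if $\ell$ is even. This proves (9).

*Step 3: all the values occur.* We start with $h=h_0+h_1x+x^{s-1}$, where $h_1=1$ if $r=2$ and $h_1=0$ if $r=s$. Let $\psi$ be the one of $\psi_2,\psi_3$ that carries the excess. Adding $cx^{s-1+n}$ to $h$, with $n\ge1$, preserves $\lambda$, $r$ and $s$. By Lemma 1(i), it adds $c(\lambda^n-1)/(\lambda-1)$ to the coefficient of $\psi$ that corresponds to the excess $n$, and it leaves the earlier coefficients unchanged.

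As long as $\ell<L$, we have $q\nmid\ell$ by (9). So we can take $n=\ell$ and choose $c$ to increase the excess. After finitely many such changes we reach $\ell=L$. From that function, a further change with $c=1$, $n<L$ and $q\nmid n$ gives $\ell=n$.

Finally, by Lemma 1(i), we may replace $f$ by a Taylor polynomial of high degree without changing $\ell$. All the coefficients are real if $\lambda=-1$. $\square$

**Corollary 1** *At a simple zero of an analytic function $f$, Op4 is exact if and only if $f$ is a Möbius function. Otherwise $p\le s^2+s-1$. For every even $s\ge4$, equality holds for some real polynomial.*

**Proof:** If $f$ is Möbius, then $\psi_3=0$. Otherwise we apply Theorem 1, with $r\le s$, $L\le s(s-1)$ and $4s-3\le s^2+s-1$. Equality holds for $\lambda=-1$, $r=s$ even and $\ell=L$. $\square$

The same proof describes SM. If $f$ is not linear, its order is $2r-1$ when $\lambda=0$, it is $r+\ell\le2r-1$ when $\lambda^{r-1}=1$, and it is $r$ otherwise. The variant of Op4 with $z=x+\gamma f(x)$, $\gamma\neq0$, is also covered: one applies Theorem 1 to $\gamma f$, so that $\lambda=1+\gamma f'(x^*)$.

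So $M_2$ and $M_3$ are exact only on the functions that they interpolate. We now show that this fails from $M_4$ onwards.

**Theorem 2** *Consider real analytic functions $f$ with a simple zero at $0$.*

*(i) Let $d\ge2$. If $M_d$ is exact on $f$, and $f$ is not of the form $x/Q(x)$ with $\deg Q\le d-2$, then $f(x+f(x))=-f(x)$. In particular $f'(0)=-2$.*

*(ii) Let $d\ge4$ be even, and let $P\ne0$ be a real even polynomial of degree at most $d-2$ with $P(0)=0$. There is an even real analytic function $E(t)=P(t)+O(t^d)$ such that $M_d$, and hence every later method of the family, is exact on the local inverse $f$ of $-t/2+E(t)$. This function $f$ is not rational.*

*(iii) $M_4$ is exact on $f$ if and only if either $f=x/Q(x)$ with $\deg Q\le2$, or $f(x)=F(cx)/c$ for a real $c\ne0$. Here $F$ is a single function, not rational, whose expansion begins*

$$F(x)=-2x+x^2-x^3+\tfrac34x^4-\tfrac14x^5+\cdots.$$

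**Proof:** In (i), we have $u_2\not\equiv0$ because $f\ne-x$. Let $j\le d$ be the first index with $u_{j+1}\equiv0$. Then $\psi_j\equiv0$ by (5). Lemma 1(ii) gives $\lambda^m=1$. As $\lambda$ is real and different from $1$, we get $\lambda=-1$ and $m$ even. Now Lemma 1(iii) gives $g\circ g=x$, which is the stated identity.

With $t=f(x)$, this identity says that $f^{-1}(-t)=f^{-1}(t)+t$. So it is equivalent to

$$f^{-1}(t)=-\frac t2+E(t),\qquad E\text{ even},\quad E(0)=0.\tag{16}$$

For (ii), we prove that for every $P$, including $P=0$, exactly one even analytic $E=P+O(t^d)$ gives $\psi_d\equiv0$.

*Uniqueness.* Suppose that two solutions first differ in the coefficient of $t^{2l}$, where $2l\ge d$. The corresponding functions $h$ first differ at $x^{2l-1}$. Since $2l-d+1$ is odd, Lemma 1(i) shows that their functions $\psi_d$ differ at $x^{2l-d}$. This is a contradiction.

*Existence.* Let $H$ be the Banach algebra of bounded holomorphic functions on $|t|<1$. Let $E\in H$ be even, with $E(0)=0$ and $\|E\|<1/8$. By Rouché's theorem, (16) defines $f(v)$ for $|v|<1/8$, with $|f(v)|<1/2$. On that disc

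$$h(v)=-\frac12+\frac{E(f(v))}{f(v)}\tag{17}$$

is bounded, and it is holomorphic in $v$ and $E$. Taking $t=f(x)$ as the variable, we have

$$u_1=-\frac t2+E,\qquad u_2=\frac t2+E,\qquad h(u_1)=-\frac12+\frac Et,\qquad h(u_2)=-\frac12-\frac Et .$$

These four germs extend to elements of $H$.

We claim that, for small $\|E\|$, the germs $\psi_j$ and $u_{j+1}$ with $2\le j\le d$ also extend to elements of $H$, which depend holomorphically on $E$ and vanish for $E=0$. Assume this for the nodes $u_3,\dots,u_j$. They then take values in $|v|<1/16$. By Cauchy's formula, the divided differences of $h$ on nodes chosen among $0,u_3,\dots,u_j$ belong to $H$ and are holomorphic in $E$.

The nodes $u_1$ and $u_2$ are added by the usual recursion. Each divisor is $u_1-u_2$, or the difference between one of $u_1,u_2$ and one of $0,u_3,\dots,u_j$. The latter nodes vanish at $t=0$ and have small norm, so each divisor is $t$ times an invertible element of $H$. Each numerator vanishes at $t=0$, because near that point the quotient is an ordinary divided difference. Division by $t$ is a bounded operator on the functions of $H$ that vanish at $0$.

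Hence $\psi_j$ and $h[0,u_1,\dots,u_j]$ belong to $H$ and are holomorphic in $E$. They vanish for $E=0$, since $h$ is then constant. Formula (5) now gives the claim for $u_{j+1}$.

The change $t\mapsto-t$ interchanges $u_1$ and $u_2$ and fixes the other nodes, so $\psi_d$ is even in $t$. We compute its derivative with respect to $E$ at $E=0$, working near $t=0$. Since $h$ is constant for $E=0$, the nodes may be frozen at $-t/2,\ t/2,\ 0,\dots,0$. By (17), the first variation of $h$ is $E(-2v)/(-2v)$. The term $t^{2l}$ of $E$ therefore contributes $0$ if $2l<d$. If $2l\ge d$ it contributes, because $d$ is even,

$$(-2)^{2l-1}(t/2)^{2l-d}=-2^{d-1}t^{2l-d}.$$

Writing $E=P+t^dV$ with $V\in H$ even, we conclude that

$$\psi_d=-2^{d-1}V+O\bigl((\|P\|+\|V\|)^2\bigr).$$

The implicit function theorem, in the space of even elements of $H$, gives a solution $V$ of $\psi_d=0$ for every small $P$.

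The rescaling $f\mapsto f(cx)/c$ preserves the equation $\psi_d\equiv0$ and replaces $E$ by $E(ct)/c$. Any $P$ can be made small in this way, so a solution exists for every $P$. It is real by uniqueness.

If $f$ were rational, $g$ would be a rational involution, hence $g=-x/(1+cx)$. For $P\ne0$ we have $c\ne0$. Then $h=-1+1/(2+cx)$ and $\psi_d(0)=h_{d-1}\ne0$, a contradiction. This proves (ii).

For (iii), the listed functions will be exact by (5) and (ii). Conversely, let $M_4$ be exact on a function $f$ that is not of the form $x/Q$ with $\deg Q\le2$. By Corollary 1, $u_4\not\equiv0$, so $\psi_4\equiv0$. By (i), $f$ has the form (16), with $E=at^2+O(t^4)$.

By uniqueness, $a$ determines $f$. The value $a=0$ gives the excluded function $f=-2x$, and the functions with $a\ne0$ are rescalings of one another. We call $F$ the one with $a=1/8$. The condition $\psi_4(0)=h_3=0$ then gives $E=t^2/8-t^4/64+O(t^6)$, and inverting (16) gives the stated expansion. $\square$

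## 3 Worked examples

We illustrate Theorem 1 with the following functions, each with $x^*=0$:

(a) $f(x)=\arctan x$,

(b) $f(x)=x^2-x$,

(c) $f(x)=x^3-2x$,

(d) $f(x)=x^4-2x$,

(e) $f^{-1}(t)=-t/2+t^4$,

(f) $f^{-1}(t)=-t/2+t^4-8t^{13}$.

Function (a) is one of the tests in [4]. The entries of Table 1 are obtained from the identities (5) and (15), not estimated from floating-point runs. In the last two rows, $t=f(x)$.

**Table 1.** Orders and leading error terms for functions (a) to (f)

| $f$ | $\lambda$ | $r$ | $s$ | Order of SM | Order of Op4 | Leading error term of Op4 |
|---|---|---|---|---|---|---|
| (a) | $2$ | 3 | 3 | 3 | 5 | $-\frac43x^5$ |
| (b) | $0$ | 2 | 3 | 3 | 6 | $-x^6$ |
| (c) | $-1$ | 3 | 3 | 5 | 7 | $-\frac14x^7$ |
| (d) | $-1$ | 4 | 4 | 4 | 10 | $-\frac12x^{10}$ |
| (e) | $-1$ | 4 | 4 | 4 | 16 | $16t^{16}$ |
| (f) | $-1$ | 4 | 4 | 4 | 19 | $64t^{19}$ |

For $\lambda=-1$ and $r=s=4$, Theorem 1 allows exactly the orders $8,10,12,14,16,18$ and $19$. So function (f) is extremal, and we check it directly.

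Let $W(t)=t^4-8t^{13}$. The relation $z=x+t$ gives $\varepsilon=2\bigl(W(\varepsilon-t)-W(t)\bigr)$, whence

$$\varepsilon=32t^{13}-256t^{16}+O(t^{19}),\qquad y=t^4+O(t^{13}).$$

It follows that

$$D+2=32t^{12}-128t^{15}+O(t^{18}),\qquad \frac{f(y)}y+2=32t^{12}+O(t^{21}).$$

The terms of degree 12 cancel in (15), and $u_4=64t^{19}+O(t^{22})$. On this function, two steps of SM use four evaluations and have order 16, while Op4 uses three and has order 19.

## 4 Conclusions

We have determined the orders that Op4 can have at a simple zero of an analytic function. The scheme is exact precisely on Möbius functions. For any other function, its order exceeds $r+s-1$ only when $1+f'(x^*)$ is zero or a suitable root of unity, and it is never larger than $s^2+s-1$.

The eighth-order member of the same interpolation family behaves differently. Besides the rational functions that it interpolates, it is exact on one real analytic function, unique up to translation and rescaling. For $d\ge5$ we have given a necessary condition and families of examples in the real case, but not a complete list. The classification of complex exact functions for $d\ge4$ also remains open.
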